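\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mdim}{mdim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}

\title{A Nyquist threshold for the observability of\\ analytic systems fed by jittered PWM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an analytic control-affine system whose $m$ inputs are pulse width modulated and stay away from the PWM limits. We prove that an arbitrarily small random jitter of the carriers removes all singular inputs below a Nyquist-type threshold. Almost surely, \emph{every} input with bandwidth less than $1/(2m)$ times the PWM frequency separates any two bounded trajectories with distinguishable initial states. For inputs updated every $r>2m$ half-periods, the same holds globally and in an explicit finite time. Neither threshold can be improved. No probing signal and no commutation are added, and two output samples per period suffice. At high PWM frequency, a model-free filter then recovers all the virtual measurements up to any prescribed order. By contrast, with a single constant input the periodic carrier yields exactly $2k$ independent virtual measurements of order $k$, out of $2^k$.
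\end{abstract}

\section{Introduction}\label{sec:intro}
Many plants lose observability just where they are meant to operate, an electric motor at standstill being the standard case. Signal injection~\cite{JL} restores it with a fast probing signal, whose ripple reveals a Lie derivative of the output, called a virtual measurement~\cite{CJMMR}; third-order averaging reveals a few more~\cite{third}. Surroop, Combes, Martin and Rouchon~\cite{SCMR} showed that when the plant is fed by Pulse Width Modulation (PWM), the first virtual measurement can be read in the ripple of the modulator itself. Their application to motors~\cite{rotor} also shows that the information obtained depends on the carriers. This raises a more basic question: can the PWM reveal everything that some probing signal would reveal, whatever the controller does?

The last clause is the difficult one. Every analytic system has universal inputs, which separate all the pairs of states that can be separated, and such inputs are generic~\cite{Suss}; see also~\cite{Aeyels,Sontag} for finitely many samples or experiments. But a controller does not produce a generic input. Observability for all inputs, the usual hypothesis of nonlinear separation principles, is exceptional unless there are more outputs than inputs~\cite{GK}. The known remedies alternate observation and control phases~\cite{Coron,ST}, perturb the feedback law~\cite{BGSS}, or reshape the control along a template, assuming observability for the null input~\cite{ABGSS}.

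We show that the modulator alone can do the job, if the vertices of its carriers are slightly and randomly displaced. Randomized modulators are familiar in power electronics, where they serve to spread the switching spectrum~\cite{KKLT,Bech}. Consider
\begin{equation}\label{eq:sys}
\frac{dx}{dt}=g_0(x)+\sum_{i=1}^m v_i\,g_i(x),\qquad y=h(x),
\end{equation}
with $x\in\R^n$ and $y\in\R^p$, where $v_i=\pm1$ is the PWM encoding, with period $\eps$, of the control $u_i$. The data are real analytic unless otherwise stated, and the controls stay away from the limits $\pm1$.

Section~\ref{sec:pwm} describes the modulator. In section~\ref{sec:main} we consider any class of controls with \emph{less than one degree of freedom per PWM period}. We prove that, almost surely, all its members are simultaneously universal along bounded trajectories. This covers controls with bandwidth below $1/(2m\eps)$, and digital controllers updated every $r>2m$ half-periods, for which the result is global. The system need not be generic and $\eps$ need not be small. Section~\ref{sec:demod} treats small $\eps$: all the virtual measurements up to a given order can be demodulated, and no bounded probing signal applied over the same window does better than the PWM by more than a constant factor. It also determines what the periodic carrier provides for a single constant input, which shows that the jitter cannot be dropped. The examples of section~\ref{sec:examples} prove that both thresholds are sharp, for every $m$.

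The central fact is Lemma~\ref{lem:half}. Over $N$ half-periods, the switching times for which observability is lost have codimension at least $N/2-2n$. The rate $1/2$ does not depend on the system, and comes from reading the trajectory in both directions of time. We combine this with two classical devices, the dimension count of~\cite{Aeyels,Sontag} and the covering argument of~\cite{SYC}.

The following notions are used throughout:
\begin{itemize}
\item for a word $w=i_1\cdots i_k$ in the letters $0,\dots,m$, we set $|w|:=k$ and $L_wh:=L_{g_{i_1}}\cdots L_{g_{i_k}}h$; these are the virtual measurements of order $k$, and that of~\cite{SCMR} is $\eps L_1h$
\item two states are \emph{distinguishable} if some $L_wh$ takes different values at them; for analytic systems, this is equivalent to the existence of an input giving different outputs~\cite{HK,Suss}
\item the system is \emph{observable} if any two distinct states are distinguishable; it satisfies the \emph{rank condition} if $\bigcap_w\ker d(L_wh)(x)=\{0\}$ for all $x$
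\item distances between inputs, and between vectors of switching times, are taken in the sup norm.
\end{itemize}

\section{PWM with jittered carriers}\label{sec:pwm}
All signals are written as functions of the normalized time $\sigma:=2t/\eps$, and a dot denotes $d/d\sigma$. The half-period $(j-1,j)$ is called \emph{slot} $j$. Fix $\bar u\in(0,1)$ and $\ell\in(0,2)$. An input $u:\R\to[-\bar u,\bar u]^m$ is \emph{admissible} if its components are $\ell$-Lipschitz in each slot. Set $\gamma:=(1-\bar u)/2$, and fix a jitter amplitude $\delta$, as small as desired, with
\[
0<\delta\le\frac\gamma2,\qquad \mu:=\frac{2}{1+2\delta}-\ell>0 .
\]
A \emph{jitter} is a family $\theta=(\theta_{ij})$, $1\le i\le m$, $j\in\mathbb Z$, of numbers in $[-\delta,\delta]$. Probabilities refer to independent uniform $\theta_{ij}$. The carrier $c_i$ of leg $i$ is the piecewise affine function with vertices
\[
c_i(j+\theta_{ij})=(-1)^{j+1},
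\]
and $v_i:=\sign(u_i-c_i)$. The classical PWM of~\cite{SCMR} corresponds to $\theta=0$. Whatever the jitter, a constant $u_i$ is exactly the mean of $v_i$ over each ramp of $c_i$.

The part of the $j$th ramp where $|c_i|\le\bar u$ lies in $[j-1+\gamma-\delta,\,j-\gamma+\delta]$, hence inside slot $j$. On that part, $u_i-c_i$ is monotone with slope at least $\mu$ in absolute value. Each leg therefore has exactly one edge per slot, at a time $j-1+e_{ij}$ given by
\begin{equation}\label{eq:edge}
e_{ij}=d_{ij}+(1-d_{ij})\theta_{i,j-1}+d_{ij}\theta_{ij},\qquad
d_{ij}:=\frac{1-(-1)^ju_i(j-1+e_{ij})}{2}\in[\gamma,1-\gamma].
\end{equation}
Equivalently,
\begin{equation}\label{eq:inverse}
\theta_{ij}=\theta_{i,j-1}-1+\frac{e_{ij}-\theta_{i,j-1}}{d_{ij}} .
\end{equation}
We write $e(u,\theta)$ for the vector of the $e_{ij}$, $1\le j\le J$.

More generally, any $e\in[0,1]^{mJ}$ is called a \emph{pattern}. It defines a signal $v$ on $[0,J]$, in which leg $i$ starts at $+1$ and changes sign at the times $j-1+e_{ij}$. The output is sampled at the edges of the first leg only:
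\[
\sigma_j:=j-1+e_{1j},\qquad y_j:=h\bigl(x(\sigma_j)\bigr).
\]

\begin{lemma}\label{lem:edges}
For admissible $u,u'$ we have $|e(u,\theta)-e(u',\theta)|\le\mu^{-1}\sup_{(0,J)}|u-u'|$. For a fixed admissible $u$ and any box $B\subset\R^{mJ}$,
\[
\mathbb P\bigl(e(u,\theta)\in B\bigr)\le(\gamma^2\delta)^{-mJ}\operatorname{vol}B .
\]
\end{lemma}
\begin{proof}
The first claim follows from the bound $\mu$ on the slope. For the second, reveal the $\theta_{ij}$ one at a time, by increasing $j$. For fixed $u$ and $\theta_{i,j-1}$, the right-hand side of~\eqref{eq:inverse} is a Lipschitz function of $e_{ij}\in(0,1)$, with constant at most $\gamma^{-1}+(1+\delta)\ell/(2\gamma^2)\le2/\gamma^2$. The conditional probability that $e_{ij}$ falls in an interval $I$ is thus at most $|I|/(\gamma^2\delta)$. Multiply these bounds.
\end{proof}

It remains to count the degrees of freedom of the control. A \emph{class} $\U$ is a set of admissible inputs invariant under the shifts $\sigma\mapsto\sigma\pm2$. Let $\mathcal N(\eta,J)$ be the least size of a subset of $\U$ approximating every $u\in\U$ within $\eta$ on $(0,J)$, and set
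\[
\mdim\U:=\liminf_{\eta\to0}\ \limsup_{J\to\infty}\ \frac{2\log\mathcal N(\eta,J)}{J\log(1/\eta)} .
\]
This is a metric mean dimension~\cite{KT,LW}, counted per PWM period. Two classes matter most.
\begin{itemize}
\item $\mathcal H_r$ consists of the admissible inputs that are constant on each interval $[j_0+lr,\,j_0+(l+1)r)$, $l\in\mathbb Z$, for some integer $j_0$; here $r$ is a positive integer. Since $\mathcal N(\eta,J)\le r(C/\eta)^{m(J/r+2)}$, we have $\mdim\mathcal H_r\le2m/r$.
\item $\mathcal B_W$ consists of the continuous admissible inputs whose spectrum, in physical time, lies in $[-W,W]$ hertz. We have $\mdim\mathcal B_W\le2mW\eps$. Indeed, for $\nu>W\eps$ the oversampling formula gives $u(\sigma)=\sum_lu(l/\nu)\varphi(\sigma-l/\nu)$ with a Schwartz function $\varphi$. So $u$ is determined within $\eta$ on $(0,J)$ by its samples in $[-R,J+R]$ rounded at a scale proportional to $\eta$, where $R$ does not depend on $J$. Then let $\nu\to W\eps$.
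\end{itemize}
If $2W\eps<1$ and $\ell\ge\pi/2$, the Lipschitz condition in $\mathcal B_W$ is automatic, by Bernstein's inequality.

\section{Observability and PWM-induced injection}\label{sec:main}
The results are stated and discussed in section~\ref{sec:results}. The two positive ones are proved in section~\ref{sec:proof}; sections~\ref{sec:demod} and~\ref{sec:examples} use their statements but not their proofs.

\subsection{Main results}\label{sec:results}
\begin{definition}
A pattern $e\in[0,1]^{mJ}$ is \emph{universal on $K\subset\R^n$} if the following holds. Whenever two solutions $x,x'$ driven by $e$ are defined on $[0,J]$, stay in $K$, and start from distinguishable states, we have $y_j\ne y_j'$ for some $j\le J$.
\end{definition}

\begin{theorem}\label{thm:main}
Let~\eqref{eq:sys} be analytic, $\eps>0$, $K$ compact, and $\mdim\U<1$. There are $c,\eta_0,J_0>0$ such that for each integer $J\ge J_0$, outside an event of probability at most $\exp(-cJ)$ involving only $(\theta_{ij})_{0\le j\le J}$:
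\begin{enumerate}
\item[(i)] for every $u\in\U$, the pattern $e(u,\theta)$ and all the patterns within $\eta_0$ of it are universal on $K$;
\item[(ii)] if the system is observable and satisfies the rank condition, any two solutions staying in $K$ and driven by one of these patterns satisfy
\begin{equation}\label{eq:lip}
\max_{[0,J]}|x-x'|\le C\max_{1\le j\le J}|y_j-y_j'|,
\end{equation}
where $C$ may depend on $J$, but not on $u$, $\theta$, the pattern or the solutions.
\end{enumerate}
This applies to $\mathcal B_W$ when $2mW\eps<1$, and to $\mathcal H_r$ when $r>2m$.
\end{theorem}

Let $J\to\infty$ and exhaust $\R^n$ by balls. We find that, almost surely, every $u\in\U$ separates any two solutions that are bounded on $[0,\infty)$ and start from distinguishable states. For $m=1$, the condition on $W$ is the Nyquist condition for the PWM frequency. For held inputs, no compactness is needed and the window is explicit.

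\begin{theorem}\label{thm:held}
Let~\eqref{eq:sys} be analytic and $\eps>0$. Let $r,q$ be integers with $r>2m$ and $q>4n/(r-2m)$, and set $J:=qr$. For almost every jitter, $e(u,\theta)$ is universal on $\R^n$ for every admissible $u$ that is constant on each interval $[lr,(l+1)r)$. The same holds on all the windows $[lr,lr+J]$.
\end{theorem}

Beyond these thresholds, no small jitter can help.

\begin{theorem}\label{thm:sharp}
Let $m\ge1$ and $\eps>0$. Let $\U=\mathcal H_r$ with $r\le2m$, or $\U=\mathcal B_W$ with $2mW\eps>1$. There are $\delta_0>0$ and an observable polynomial system satisfying the rank condition, with the following property. For \emph{every} jitter of amplitude at most $\delta_0$, some $u\in\U$ admits two distinct bounded solutions having the same output at all times $\sigma\ge0$.
\end{theorem}

The order of the quantifiers in Theorems~\ref{thm:main} and~\ref{thm:held} is what makes them useful for control. The jitter is drawn first, and the input may then depend on it in any way, in particular through a feedback loop. If the system is observable, Theorem~\ref{thm:held} says that the state at an update is a function of the last $q$ control values and the last $qr$ samples. From the $q$th update on, any digital state feedback with values in $[-\bar u,\bar u]^m$ can thus be replaced by an output feedback generating exactly the same control. Observability at the target is not required.

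\begin{remark}\label{rem:robust}
The randomness is needed only once. Draw one good table $(\theta_{ij})_{0\le j\le J}$ and repeat it with an even period larger than $J$. In case (ii), \eqref{eq:lip} then holds on every repetition, with the same constant. If the samples are known within $\nu$, any solution in $K$ that fits them within $\nu$ is within $2C\nu$ of the true one. The tolerance $\eta_0$ allows a fine enough quantization of the edges. By Lemma~\ref{lem:edges}, it also allows admissible inputs that are merely within $\mu\eta_0$ of $\U$ on the window.
\end{remark}

\begin{remark}
Parameters can be appended to the system as constant measured states. Doing so with the coefficients of a polynomial system, and taking a countable union over degrees and dimensions, we see that the almost sure conclusions hold for all polynomial systems with $m$ inputs at once.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:held}}\label{sec:proof}
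Here $\eps$ is fixed, and we absorb the factor $\eps/2$ in the vector fields. Consider an auxiliary analytic system
\begin{equation}\label{eq:aux}
\dot z=G_0(z)+\sum_{i=1}^mv_iG_i(z),\qquad z\in\R^D,\qquad\text{with output }\kappa(z).
\end{equation}
Its \emph{modes} are the $2^m$ vector fields obtained for $v\in\{\pm1\}^m$.

\begin{definition}
A state $z$ is \emph{silent} if $L_w\kappa(z)=0$ for all $w$. We denote by $\Sigma_N$ the set of the patterns in $[0,1]^{mN}$ for which some solution on $[0,N]$, with a nonsilent initial state, satisfies $\kappa(z(\sigma_j))=0$ for $1\le j\le N$.
\end{definition}

Along the orbit of a mode through a silent state, each $L_w\kappa$ is an analytic function of time with zero Taylor series. The silent set is therefore invariant in both directions of time, and so is its complement. We use two instances of~\eqref{eq:aux}, both with $D=2n$.
\begin{itemize}
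\item The \emph{pair system} consists of two copies of~\eqref{eq:sys}, with $\kappa(x,x')=h(x)-h(x')$. Its nonsilent states are the distinguishable pairs. In particular, distinguishability persists along solutions.
\item The \emph{variational system} consists of~\eqref{eq:sys} and its linearization, with $\kappa(x,\xi)=dh(x)\xi$. Here $L_w\kappa=d(L_wh)(x)\xi$, so under the rank condition every state with $\xi\ne0$ is nonsilent.
\end{itemize}
By Lemma~\ref{lem:half} below, in both cases $\Sigma_N$ is covered by countably many smooth images of manifolds of dimension at most
\[
d_N:=mN+2n-N/2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:held}]
Suppose the conclusion fails on $[0,J]$ for $\theta\in[-\delta,\delta]^{m(J+1)}$. Then some vector $U\in(-1,1)^{mq}$ of control values yields a pattern $e$ in the set $\Sigma_J$ of the pair system. For a held input, $d_{ij}$ depends only on $U$. By~\eqref{eq:inverse}, $\theta$ is thus a smooth function of $(e,U,(\theta_{i0})_i)\in\R^{mJ}\times(-1,1)^{mq}\times\R^m$. The bad jitters are therefore covered by countably many smooth images of manifolds of dimension at most
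\[
d_J+mq+m=m(J+1)+2n-\tfrac q2(r-2m)<m(J+1),
\]
and form a null set. The other windows are countably many and are treated in the same way, after changing the signs of $u$ and $g_1,\dots,g_m$ when $lr$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $K$ is a closed ball. Choose $\rho$ with $\mdim\U<\rho<1$, and then an even $N$ with
\[
\beta:=(1-\rho)N/2-2n>0 .
\]
Let $\Sigma\subset[0,1]^{mN}$ be the union of the sets $\Sigma_N$ of the pair and variational systems, where we now admit only solutions with $x$, and $x'$ when present, staying in $K$. By linearity in $\xi$, we can also require $|\xi(0)|=1$.

By Lemma~\ref{lem:cover}, for $0<\eta\le1$ the set $\Sigma$ is covered by $C_0\eta^{-d_N}$ cubes of side $\eta$. Enlarge each cube by $(1+1/\mu)\eta$ in all directions, and call $T$ the union of the enlarged cubes. Their total volume is at most $C_1\eta^{N/2-2n}$, with $C_1$ independent of $\eta$. Set $C_2:=C_1(\gamma^2\delta)^{-mN}$. By the definition of $\mdim\U$, we can fix $\eta$ such that
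\[
C_2\eta^\beta\le\tfrac12,\qquad \mathcal N(\eta,QN)\le\eta^{-\rho QN/2}\quad\text{for all large }Q .
\]

Take $Q:=\lfloor J/N\rfloor$ and cut the first $QN$ slots into $Q$ blocks of $N$ slots. As $N$ is even, all the legs are at $+1$ at the start of each block, so each block of a pattern is itself a pattern. Fix an $\eta$-net of $\U$ on $(0,QN)$ of minimal size. Let $\mathcal E$ be the event that, for some $u^*$ in the net, all the blocks of $e(u^*,\theta)$ lie in $T$. Since $T^Q$ is a union of boxes, Lemma~\ref{lem:edges} gives, for large $J$,
\[
\mathbb P(\mathcal E)\le\eta^{-\rho QN/2}\bigl(C_2\eta^{N/2-2n}\bigr)^Q=(C_2\eta^\beta)^Q\le2^{-Q}\le\exp(-cJ),\qquad c:=\frac{\log2}{2N}.
\]

Suppose $\theta\notin\mathcal E$. Given $u\in\U$, take $u^*$ in the net within $\eta$ of $u$. Some block of $e(u^*,\theta)$ is at distance at least $(1+1/\mu)\eta$ from $\Sigma$. By Lemma~\ref{lem:edges}, the same block of $e(u,\theta)$ is at distance at least $\eta$ from $\Sigma$. Set $\eta_0:=\eta/2$. Every pattern within $\eta_0$ of $e(u,\theta)$ then has a block in the compact set
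\[
\Gamma:=\{e\in[0,1]^{mN}:\operatorname{dist}(e,\Sigma)\ge\eta/2\}.
\]
Two solutions with distinguishable initial states are still distinguishable at the start of this block, so they are separated during it. This proves (i). Under the assumptions of (ii), Lemma~\ref{lem:lip} bounds $|x-x'|$ at the start of this block by a constant times $\max_j|y_j-y'_j|$. Gronwall's lemma, applied forward and backward in time, extends the bound to $[0,J]$.
\end{proof}

\begin{lemma}\label{lem:half}
For any analytic system~\eqref{eq:aux}, the set $\Sigma_N$ is covered by countably many smooth images of manifolds of dimension $mN+D-\lceil N/2\rceil$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the countable set of functions obtained from the components of $\kappa$ by finitely many Lie derivatives along modes. Take $e\in\Sigma_N$ and a corresponding solution $z$. List the edges slot by slot as $s_1\le\dots\le s_{mN}$, breaking ties within a slot arbitrarily, and set $s_0:=0$, $s_{mN+1}:=N$. Let $F_a$ be the mode after $a$ commutations, and $z_a:=z(s_a)$. Thus
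\[
z_{a+1}=\exp\bigl((s_{a+1}-s_a)F_a\bigr)z_a .
\]
Set $I_a:=\{\psi\in\mathcal F:\psi(z_a)=0\}$. We call the edge $a$ \emph{incoming} if $L_{F_{a-1}}\psi(z_a)\ne0$ for some $\psi\in I_a$, and \emph{outgoing} if $L_{F_a}\psi(z_a)\ne0$ for some $\psi\in I_a$.

\emph{Each slot contains an edge that is incoming or outgoing.} Suppose not. Then for each edge $a$ of the slot, $I_a$ is stable under $L_{F_{a-1}}$ and $L_{F_a}$. Let $a$ and $a+1$ be two edges of the slot. A function of $I_a$ vanishes to infinite order at $z_a$ along the orbit of $F_a$. By analyticity it vanishes at $z_{a+1}$. The same argument applies backward from $z_{a+1}$, so $I_a=I_{a+1}$.

The $m$ edges of the slot therefore share one set $I$, which is stable under the $m+1$ modes adjacent to these edges. It contains the components of $\kappa$, because one of the edges is a sampling time. Each leg commutes once in the slot, so the successive differences of these modes are, in some order, $\pm2G_1,\dots,\pm2G_m$. Hence $G_0,\dots,G_m$ are linear combinations of these modes with constant coefficients. It follows that all the $L_w\kappa$ vanish at $z_a$. This is impossible, since the solution is never silent.

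\emph{Counting.} There are consequently $\lceil N/2\rceil$ incoming edges, or $\lceil N/2\rceil$ outgoing edges. Let $\mathcal A$ be such a set of edges, and choose a witness $\psi_a\in I_a$ for each $a\in\mathcal A$.

In the incoming case, use the initial state and the switching times as variables, and define
\[
\Psi_a(z_0,s):=\psi_a\Bigl(\exp\bigl((s_a-s_{a-1})F_{a-1}\bigr)\cdots\exp(s_1F_0)\,z_0\Bigr),\qquad a\in\mathcal A .
\]
Allowing negative durations, these functions are smooth on an open subset of $\R^D\times\R^{mN}$. The function $\Psi_a$ does not depend on $s_b$ for $b>a$, and $\partial\Psi_a/\partial s_a=L_{F_{a-1}}\psi_a(z_a)\ne0$ at our point. The Jacobian with respect to $(s_a)_{a\in\mathcal A}$ is thus triangular, and
\begin{equation}\label{eq:manifold}
\bigl\{\Psi_a=0\text{ and }\partial\Psi_a/\partial s_a\ne0\text{ for all }a\in\mathcal A\bigr\}
\end{equation}
is a submanifold of codimension $\lceil N/2\rceil$ containing our point.

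In the outgoing case, use instead the final state $z_f$, and define
\[
\Psi_a(z_f,s):=\psi_a\Bigl(\exp\bigl((s_a-s_{a+1})F_a\bigr)\cdots\exp\bigl((s_{mN}-N)F_{mN}\bigr)\,z_f\Bigr).
\]
Now $\Psi_a$ does not depend on $s_b$ for $b<a$, and $\partial\Psi_a/\partial s_a=L_{F_a}\psi_a(z_a)\ne0$. So~\eqref{eq:manifold} is again a submanifold of codimension $\lceil N/2\rceil$ containing our point.

Once the order of the edges is fixed, $e$ is an affine function of $s$. There are countably many choices for this order, the case, the set $\mathcal A$ and the functions $\psi_a$. The lemma follows.
\end{proof}

\begin{remark}
When $m=1$, a slot has a single edge, and analyticity serves only to keep the solution out of the silent set. Theorem~\ref{thm:held} therefore also holds for $C^\infty$ single-input systems whose $L_wh$ separate points.
\end{remark}

The next lemma relies on three facts from analytic geometry.
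\begin{enumerate}
\item[(A1)] The ring of germs of analytic functions near a compact semianalytic set is Noetherian~\cite{Frisch}.
\item[(A2)] A bounded set defined by a first-order formula involving polynomials and analytic functions restricted to compact semialgebraic sets is subanalytic. Its closure is subanalytic, of the same dimension~\cite{DM,BM}. This dimension is the largest dimension of a submanifold contained in the set.
\item[(A3)] A compact subanalytic set is the image, by an analytic map, of a compact analytic manifold of the same dimension~\cite[Theorem 0.1]{BM}.
\end{enumerate}

\begin{lemma}\label{lem:cover}
There is $C_0$ such that, for $0<\eta\le1$, the set $\Sigma$ is covered by at most $C_0\eta^{-d_N}$ cubes of side $\eta$.
\end{lemma}
\begin{proof}
By (A1), the silent states in $K\times K$, and in $K\times\{|\xi|\le1\}$, are defined by finitely many analytic equations. Choose an integer $M$ such that the flows of all the modes of~\eqref{eq:sys} are analytic near $K\times[0,1/M]$. Each of the $mN+1$ arcs of a solution lasts at most $2$; cut it into $2M$ equal parts. For each order of the edges, the existence of solutions that stay in $K$, start from a nonsilent state and have zero samples is then expressed by a first-order formula. It involves only these restricted flows, finitely many restricted $L_wh$, and their Jacobians. So $\Sigma$ is subanalytic by (A2).

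By Lemma~\ref{lem:half}, $\Sigma$ has Hausdorff dimension at most $d_N$. Its subanalytic dimension, and that of its closure, are thus at most $d_N$. By (A3), $\Sigma$ is contained in finitely many Lipschitz images of cubes of dimension at most $d_N$, which gives the bound.
\end{proof}

\begin{lemma}\label{lem:lip}
Assume observability and the rank condition. There is $C$ such that $|x(0)-x'(0)|\le C\max_{j\le N}|y_j-y'_j|$ for any two solutions on $[0,N]$ staying in $K$ and driven by a pattern of $\Gamma$.
\end{lemma}
\begin{proof}
Otherwise there are patterns $e^l\in\Gamma$ and distinct solutions $x^l,x'^l$ in $K$ such that $\max_j|y^l_j-y'^l_j|=o\bigl(|x^l(0)-x'^l(0)|\bigr)$. Pass to a subsequence along which the order of the edges is constant, $e^l\to e\in\Gamma$, the solutions converge uniformly, and the direction of $x^l(0)-x'^l(0)$ tends to a unit vector $\xi$. The limits $x,x'$ are solutions in $K$ driven by $e$. For this order of the edges, the vector $Y(x_0,e)$ of the samples is given by compositions of flows, so it is smooth near $(x(0),e)$ and $(x'(0),e)$.

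If $x(0)\ne x'(0)$, then $Y(x(0),e)=Y(x'(0),e)$, and $e\in\Sigma$ through the pair system. If $x(0)=x'(0)$, then $\partial_{x_0}Y(x(0),e)\,\xi=0$, and $e\in\Sigma$ through the variational system. Both contradict $e\in\Gamma$.
\end{proof}

\section{Demodulation}\label{sec:demod}
We now let $\eps\to0$, the class $\U$ being fixed in normalized time, and write $\tau:=\eps/2$, $v_0:=1$. Fix an order $k\ge1$. Following Chen and Fliess~\cite{Fliess}, define the iterated integrals
\[
S_\emptyset:=1,\qquad S_{wi}(\sigma):=\int_J^\sigma S_w(s)v_i(s)\,ds .
\]
Let $\mathbf S$ be the matrix with entries $S_w(\sigma_j)$, whose rows are indexed by $1\le j\le J$ and columns by $|w|\le k$. It is computed from the switching times alone. The estimators are
\[
\widehat y_w:=\tau^{-|w|}\sum_{j=1}^J(\mathbf S^+)_{wj}\,y_j,\qquad \mathbf S^+:=(\mathbf S^T\mathbf S)^{-1}\mathbf S^T .
\]
To compare the PWM with other excitations, we set $\Delta_w(x,x'):=L_wh(x)-L_wh(x')$ and consider the condition
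\begin{equation}\label{eq:finite}
\max_{|w|=k+1}|\Delta_w|\le C\max_{|w|\le k}|\Delta_w|\quad\text{on }K\times K .
\end{equation}
For an analytic system and a compact $K$, it holds for all large $k$. Indeed, by (A1), finitely many $\Delta_w$ generate all the others near a product of balls containing $K\times K$.

\begin{theorem}\label{thm:demod}
Let $\mdim\U<1$. There is $c>0$ such that, for $J$ large and outside an event of probability at most $\exp(-cJ)$, the matrix $\mathbf S^+$ exists and is bounded uniformly in $u\in\U$. Neither $J$ nor the event depends on the system or on $\eps$. Fix such $J$ and $\theta$, a $C^\infty$ system~\eqref{eq:sys} and a compact set $K$, and consider solutions staying in $K$ on $[0,J]$.
\begin{enumerate}
\item[(i)] Uniformly in $u\in\U$ and in the solution,
\[
\widehat y_w=L_wh\bigl(x(J)\bigr)+O(\eps^{k+1-|w|}),\qquad |w|\le k .
\]
\item[(ii)] Assume~\eqref{eq:finite} and let $M\ge1$. There are $C,\eps_0>0$ such that the following holds for $\eps\le\eps_0$. Take any two initial states. Let $y,y'$ be their outputs under the PWM encoding of any $u\in\U$, and $\widetilde y,\widetilde y'$ their outputs when $v$ is replaced by any measurable signal bounded by $M$. Then
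\[
\sup_{[0,J]}|\widetilde y-\widetilde y'|\le C\max_{1\le j\le J}|y_j-y'_j| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the bilinear system with states $z_w$, $|w|\le k$,
\begin{equation}\label{eq:nil}
\dot z_w=\sum_{i=0}^mv_iz_{iw}\quad(|w|<k),\qquad \dot z_w=0\quad(|w|=k),
\end{equation}
and output $z_\emptyset$. We have $L_wz_\emptyset=z_w$, so it is observable and satisfies the rank condition. Integrating from $\sigma=J$ shows that its vector of samples is $\mathbf Sz(J)$. Apply Theorem~\ref{thm:main}(ii) to~\eqref{eq:nil} on the unit ball, comparing with the zero solution. Any solution can be scaled so as to stay in that ball on $[0,J]$. Hence $|z|\le C|\mathbf Sz|$ for all $z$ and all $u\in\U$, which is the first claim.

For (i), we treat each component of $h$ separately. The functions $z_w:=\tau^{|w|}L_wh(x(\sigma))$ satisfy~\eqref{eq:nil}, except for a forcing term $O(\eps^{k+1})$ in the equations with $|w|=k$. Thus $(y_j)_j=\mathbf Sz(J)+O(\eps^{k+1})$, and we multiply by $\mathbf S^+$.

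For (ii), take $z_w:=\tau^{|w|}\Delta_w(x(\sigma),x'(\sigma))$ with $\tau\le1$. By~\eqref{eq:finite}, the forcing term is now $O(\eps|z|)$, for any input bounded by $M$. Therefore $|\dot z|\le C|z|$, and the values of $|z|$ on $[0,J]$ are all comparable, with constants independent of $\eps$. For the arbitrary signal, this gives $\sup|\widetilde y-\widetilde y'|\le C|z(0)|$. For the PWM, it gives
\[
(y_j-y_j')_j=\mathbf Sz(J)+O\bigl(\eps|z(J)|\bigr),
\]
hence $|z(0)|\le C\max_j|y_j-y'_j|$ when $\eps$ is small. The vector $z(0)$ is the same in the two experiments.
\end{proof}

The tolerance $\eta_0$ for~\eqref{eq:nil} does not depend on $\eps$. Taking for $\U$ the constant inputs, we see that the theorem also covers controls whose derivative in physical time has a fixed bound, as in the slowly varying regime of~\cite{SCMR}.

We now determine what is lost without jitter. Let $m=1$, $\theta=0$, and let $u\in(-1,1)$ be constant. Call a combination $\sum_{|w|=k}\pi_wL_wh$ \emph{demodulable} if there is a finite signed measure $\Lambda$, compactly supported in $[0,\infty)$, such that
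\[
\lim_{\eps\to0}\tau^{-k}\int y(\sigma)\,d\Lambda(\sigma)=\sum_{|w|=k}\pi_wL_wh\bigl(x(0)\bigr)
\]
for every smooth system and every initial state. Set $A:=g_0+g_1$, $B:=g_0-g_1$ and $F:=g_0+ug_1$.

\begin{theorem}\label{thm:periodic}
For $m=1$, $\theta=0$ and constant $u$, the demodulable combinations of order $k\ge1$ form a space of dimension $2k$, with basis
\[
L_F^{k-j}L_A^jh,\qquad L_F^{k-j}L_B^jh,\qquad 1\le j\le k .
\]
\end{theorem}
\begin{proof}
Regard $g_0,g_1$ as noncommuting letters, and compute modulo the words of length greater than $k$. Let $\dot S=S\,(g_0+vg_1)$ with $S(0)=1$. The coefficients $S_w$ of $S$ are the iterated integrals based at $0$, and
\[
y(\sigma)=\sum_{|w|\le k}\tau^{|w|}S_w(\sigma)L_wh\bigl(x(0)\bigr)+O(\tau^{k+1}).
\]
The numbers $L_wh(x(0))$ can be prescribed freely, as~\eqref{eq:nil} shows. So a homogeneous polynomial $\pi$ of degree $k$ is demodulable if and only if $\pi=\int S\,d\Lambda$ for some $\Lambda$, that is, if and only if it belongs to $V:=\operatorname{span}\{S(\sigma):\sigma\ge0\}$.

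Since $S(\sigma+2l)=S(2)^lS(\sigma)$ is polynomial in the integer $l$, negative times may be included in the span. Moving the origin of time then multiplies $V$ on the left by an element with constant term $1$. Such a multiplication fixes the homogeneous polynomials of degree $k$. We may thus place the origin at an edge where $v$ becomes $+1$. With $a:=1+u$ and $b:=1-u$, write
\[
\exp(aA)\exp(bB)=1+Y,\qquad Y=2F+\text{terms of higher degree}.
\]
The space $V$ is spanned by the $(1+Y)^l\exp(sA)$, $0\le s\le a$, and the $(1+Y)^l\exp(-sB)$, $0\le s\le b$. Expanding in $l$ and $s$, it is spanned by the $Y^iA^j$ and $Y^iB^j$, $i,j\ge0$. The identity
\[
Y=\bigl(\exp(aA)-1\bigr)-(1+Y)\bigl(\exp(-bB)-1\bigr)
\]
shows that the generators $Y^i$, $i\ge1$, are redundant. So $V$ is spanned by $1$ and by the $Y^iA^j$, $Y^iB^j$ with $j\ge1$ and $i+j\le k$.

Their terms of lowest degree, $2^iF^iA^j$ and $2^iF^iB^j$, are linearly independent. This is clear in degree $1$. In degree $d\ge2$, a relation reads $2FP+\alpha A^d+\beta B^d=0$, where $P$ is a combination of those of degree $d-1$. Use $A,B$ as letters and $2F=aA+bB$. Sorting by the first letter gives $aP=-\alpha A^{d-1}$ and $bP=-\beta B^{d-1}$. Hence $P=0$ and $\alpha=\beta=0$, and we conclude by induction.

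An element of $V$ without terms of degree less than $k$ therefore involves only the generators with $i+j=k$. Each of these equals its term of lowest degree.
\end{proof}

The periodic carrier thus gives all the virtual measurements of orders $1$ and $2$, but misses two of the eight of order $3$. For $k=3$ the proof gives $\dim V=13$, whereas~\eqref{eq:nil} has $15$ states. Under the periodic carrier, this observable system has a nonzero solution with zero output for \emph{every} constant input. Theorems~\ref{thm:main} and~\ref{thm:held} are therefore false for $\theta=0$.

\section{Examples}\label{sec:examples}
Consider first the example of~\cite{SCMR}, a triple integrator with an unknown constant input disturbance $d$ and output $y=x_2+x_1x_3$. Counting $d$ as a state, $n=4$. The functions $L_1h,L_{01}h,L_{001}h,L_{0001}h$ are proportional to $x_1,x_2,x_3,d$, so the system is observable. Update the control every second PWM period, that is $r=4$, and take $q=9$. By Theorem~\ref{thm:held}, at any PWM frequency and for almost every jitter, $36$ samples determine the state and the disturbance, for every admissible control sequence.

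The next example explains the threshold. Let $\chi_i:=(1-v_i)/2$; it equals $1$ on one \emph{pulse} in each period $[2k,2k+2]$, and $0$ elsewhere. Consider
\begin{equation}\label{eq:rotor}
\dot x_1=-\chi_1\Omega x_2,\qquad \dot x_2=\chi_1\Omega x_1,\qquad \dot x_3=(1-\chi_1)x_2,
\end{equation}
with output $x_3$. The vector $(x_1,x_2)$ rotates during the pulses of leg $1$, and $x_2$ is visible only between them. If each pulse produces exactly one turn, all the solutions starting from $(x_1,0,0)$ have zero output. This costs one equation per period. For $m=1$ and $\Omega=2\pi$, these patterns have codimension $N/2$, so the rate in Lemma~\ref{lem:half} is optimal. To prove Theorem~\ref{thm:sharp}, we let the $m$ legs take turns in solving this equation.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We work in normalized time. Assign the period $k\ge0$ to the leg $i(k)\in\{1,\dots,m\}$ with $i(k)\equiv k+1\pmod m$. The nominal inputs are $u_1^0:=-\bar u/2$, and $u_i^0:=0$ for $i\ge2$. Without jitter, their pulses are centered at $2k+1$ and have widths $b_i:=1-u^0_i$. Thus $1<b_1<3/2$, and $b_i=1$ for $i\ge2$.

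\emph{The inputs.} We need functions $\varphi_k$, $k\ge0$, held or band-limited according to the case, such that $\sum_k(|\varphi_k|+|\dot\varphi_k|)$ is uniformly bounded in the slots and
\begin{equation}\label{eq:interp}
\frac12\sum_\pm\varphi_k\Bigl(2k'+1\pm\frac{b_{i(k)}}2\Bigr)=
\begin{cases}1&\text{if }k'=k,\\ 0&\text{if }k'\ne k\text{ and }i(k')=i(k).\end{cases}
\end{equation}

For $\mathcal H_r$, let $\varphi_k$ be the indicator of the union of the intervals $[lr,(l+1)r)$ that meet $[2k,2k+2)$. If one of these intervals met the periods $k$ and $k'\ge k+m$, it would contain $[2k+1,2k+2m+1)$. As $r\le2m$, this would force $r=2m$ and $lr=2k+1$, which is impossible by parity. So~\eqref{eq:interp} holds.

For $\mathcal B_W$, set $\omega_0:=\min(\pi W\eps,2)$, so that $\omega_0>\pi/(2m)$. Multiply $\sin(\pi\sigma/2m)/(\pi\sigma/2m)$ by a real Schwartz function with a narrow spectrum and value $1$ at $0$. This gives a Schwartz function $\psi$ with angular frequencies in $[-\omega_0,\omega_0]$, equal to $1$ at $0$ and to $0$ at the other multiples of $2m$. On this band $\cos(b_i\omega/2)>0$, since $b_i\omega_0/2<3/2$. Define $\varphi^{(i)}$ by its Fourier transform $\widehat\psi(\omega)/\cos(b_i\omega/2)$. Then $\frac12\sum_\pm\varphi^{(i)}(\sigma\pm b_i/2)=\psi(\sigma)$, and $\varphi_k:=\varphi^{(i(k))}(\cdot-2k-1)$ satisfies~\eqref{eq:interp}.

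For $a=(a_k)\in[-\alpha,\alpha]^{\mathbb N}$, define
\[
u_i:=u_i^0-\sum_{k:\,i(k)=i}a_k\varphi_k .
\]
Let the jitter have amplitude at most $\delta_0$. The constants in the $O(\cdot)$ below do not depend on $k,a,\theta,\alpha,\delta_0$, nor on the parameter $\lambda$ introduced later. The perturbation and its slope are $O(\alpha)$, so $u\in\U$ for small $\alpha$. By~\eqref{eq:edge}, the edges are within $O(\alpha+\delta_0)$ of their nominal positions. For small $\alpha$ and $\delta_0$, the pulse of leg $1$ in period $k$ therefore lies in $[2k+\frac14,2k+\frac74]$ and contains the pulses of the other legs. Using~\eqref{eq:edge} again, together with~\eqref{eq:interp}, we get for $i=i(k)$
\begin{equation}\label{eq:width}
\int_{2k}^{2k+2}\chi_i\,d\sigma=b_i+a_k+O(\alpha^2+\delta_0).
\end{equation}

\emph{The system.} For $\lambda\ge1$, complete~\eqref{eq:rotor} with a clock $\zeta\in\R^2$ and $m$ filters $f_i$:
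\[
\dot\zeta_1=-\tfrac\pi m\zeta_2,\qquad\dot\zeta_2=\tfrac\pi m\zeta_1,\qquad
\dot f_i=\lambda(\chi_i-f_i),\qquad
\Omega:=2\pi\sum_{i=1}^m\frac{P_i(\zeta)f_i}{b_i}.
\]
The output is $(\zeta,f,x_3)$, and we start from $\zeta=(1,0)$, $f=0$. The intervals $[2k+\frac14,2k+\frac74]$ correspond to $m$ disjoint closed arcs of the unit circle, one for each value of $i(k)$. By the Weierstrass theorem, there are polynomials $P_i$ within $1/\lambda$ of $1$ on arc $i$, and within $1/\lambda$ of $0$ on the other arcs. Taking squares plus a small constant, we make them positive on $\R^2$.

This system is polynomial and affine in $v$. Let $G_0$ be its vector field for $\chi=0$, and $G_1$ the coefficient of $\chi_1$. Then
\[
L_{G_0}x_3=x_2,\qquad L_{G_1}^2x_2=\frac{2\pi\lambda P_1(\zeta)}{b_1}\,x_1-\Omega^2x_2 .
\]
These two functions and the output form a global system of coordinates. The system is thus observable and satisfies the rank condition.

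\emph{The fixed point.} We have $0\le f_i\le1$, and $\chi_i$ is constant on three subintervals of each period, so $\int_{2k}^{2k+2}|f_i-\chi_i|\,d\sigma\le3/\lambda$. Moreover $\chi_1\chi_i=\chi_i$. By~\eqref{eq:width}, the angle of rotation in period $k$ is therefore
\[
\int_{2k}^{2k+2}\chi_1\Omega\,d\sigma=2\pi+\frac{2\pi}{b_{i(k)}}\bigl(a_k+R_k(a)\bigr),\qquad
|R_k(a)|\le C\Bigl(\alpha^2+\delta_0+\frac1\lambda\Bigr).
\]
Choose $\alpha$ small with $C\alpha\le\frac12$, and then $\delta_0$ and $\lambda$ with $C(\delta_0+1/\lambda)\le\alpha/2$. For each jitter, the map $a\mapsto(-R_k(a))_k$ sends $[-\alpha,\alpha]^{\mathbb N}$ into itself. It is continuous for the product topology: $u$ depends continuously on $a$, uniformly on compact sets, the edges depend continuously on $u$, and each angle depends continuously on finitely many edges. By the Schauder--Tychonoff theorem, this map has a fixed point.

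For the corresponding input, every pulse produces exactly one turn. The solutions starting from $(x_1,x_2,x_3)=(0,0,0)$ and $(1,0,0)$ are then bounded and have the same output for all $\sigma\ge0$.
\end{proof}

\section*{Conclusion}
For analytic systems operated away from the PWM limits, a slightly jittered PWM distinguishes everything that a probing signal could distinguish along bounded trajectories, provided the control has less than one degree of freedom per period. This bound cannot be raised. For held inputs the picture is complete, and for band-limited inputs only the case $2mW\eps=1$ remains undecided.

These results concern the information present in the output, and say little about its numerical conditioning. The constants in Theorems~\ref{thm:main} and~\ref{thm:demod} are not estimated, and Theorem~\ref{thm:periodic} shows that in general they cannot be uniform as $\delta\to0$. Moreover, the estimator of $L_wh$ amplifies measurement noise by a factor of order $\eps^{-|w|}$. Choosing the jitter that gives the best margin for a given plant is the natural next problem.

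\end{document}
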